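# Maximal lengths of semigraphoid and graphoid inferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal length of semigraphoid inference over $n$ elements is shown to have the order $n^2 2^n$, which is the order of the number of all couples $(ij|K)$. This improves the lower bound $2^{n-2}-1$ of Matúš. When the intersection axiom, the composition axiom or both are added, the maximal length has the order $n2^n$. Both results hold for local as well as global inference. The initial sets are allowed to be of any size, and the multiplicative constants are not determined.

*Keywords:* semigraphoids, graphoids, inference length, hypercube, covering codes.

## 1. Introduction

Let $\mathcal R(\widehat n)$ consist of the couples $(ij|K)$ in which $ij$ is a two-element subset of $\widehat n=\{1,\dots,n\}$ and $K\subseteq\widehat n-ij$. For disjoint $I,J,K\subseteq\widehat n$ put

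$$(I,J|K)_\star=\{(ij|L)\,;\ i\in I,\ j\in J,\ K\subseteq L\subseteq IJK-ij\}.$$

We consider three inference rules. For disjoint $I,J,K,L$, each of them adds $(I,JK|L)_\star$ to a set of couples as soon as this set contains, respectively,

$$\begin{aligned}
&\text{(sg)} && (I,J|KL)_\star\cup(I,K|L)_\star\,,\\
&\text{(int)} && (I,J|KL)_\star\cup(I,K|JL)_\star\,,\\
&\text{(com)} && (I,J|L)_\star\cup(I,K|L)_\star\,.
\end{aligned}$$

The *local* version of a rule admits only singletons $I,J,K$, while the *global* version has no restriction. A set closed under the local version of a rule is closed under the global one. For (sg) this is [7, Lemma 3], and for (int) see the proof of [8, Proposition 1]. The case of (com) follows by the duality $(ij|K)\mapsto(ij|\widehat n-ijK)$, which preserves (sg) and interchanges the other two rules. The sets closed under (sg) are the *semigraphoids*. Those closed also under the intersection rule (int) are the *graphoids*, and those closed also under the composition rule (com) are the duals of graphoids.

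Fix some of the rules. The local *inference sequence* begins with a set $\mathcal L^{(0)}=\mathcal L$, and $\mathcal L^{(r+1)}$ results from $\mathcal L^{(r)}$ by applying the local rules in all possible ways at once. Its *length* is the first $r$ with $\mathcal L^{(r+1)}=\mathcal L^{(r)}$. The global sequence is defined in the same way. It has the same limit and dominates the local one term by term, so it is never longer. For the rule (sg) alone, let $s(n)$ and $s^\star(n)$ be the maximal local and global lengths over all $\mathcal L\subseteq\mathcal R(\widehat n)$. Let $g(n)$ and $g^\star(n)$ be these maxima when (sg) is accompanied by (int), by (com), or by both. Everything said about $g$ and $g^\star$ applies to each of the three choices.

The question of how large $s(n)$ is was raised by Matúš [9]. He constructed a set whose inference has the length $2^{n-2}-1$, locally and globally, with or without the two additional rules. The trivial upper bound is $|\mathcal R(\widehat n)|=n(n-1)2^{n-3}$. We know of no published improvement of the order of either bound. The purpose of this paper is to close the gap up to constant factors.

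**Theorem 1.** *For $n\geqslant6$,*
$$\Big\lfloor\frac{n-6}{512}\Big\rfloor^2\,2^{n-12}\ \leqslant\ s^\star(n)\ \leqslant\ s(n)\ \leqslant\ n(n-1)2^{n-3}.$$

**Theorem 2.** *For $n\geqslant7$,*
$$\Big\lfloor\frac{n-3}{4}\Big\rfloor\,2^{n-4}\ \leqslant\ g^\star(n)\ \leqslant\ g(n)\ \leqslant\ 21\,n\,2^n.$$
*The same lower bound is valid for $s^\star(n)$.*

Thus a semigraphoid inference can last a number of steps proportional to the number of all couples, whereas a graphoid inference cannot. The constant in Theorem 1 is small, but the lower bound of Theorem 2 exceeds $2^{n-2}-1$ already for $n\geqslant19$. Our initial sets are exponentially large, and the problem of [9] on initial sets of polynomial size is not treated here. For the analogous question on the maximal time of bootstrap percolation in the cube see [5].

Section 2 describes inference in terms of faces of a cube. A coloring related to covering codes is found in Section 3 and used in Section 4 to construct a semigraphoid. Sections 5 and 6 derive Theorem 1 from this construction. The two bounds of Theorem 2 are proved in Sections 7 and 8.

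As in [9], juxtaposition of sets means union, it is performed before other set operations, and an element also stands for its singleton. A path never repeats a vertex, and its length is the number of its edges.

## 2. Semigraphoids and belts in a cube

We use the geometric picture of [6] and the terminology of Boege and Kahle [3]. The power set $2^{\widehat n}$ is the vertex set of a cube, in which the edge $\{K,iK\}$, $i\notin K$, has the *direction* $i$. A couple $(ij|K)$ is the square with vertices $K,iK,jK,ijK$, and the four edges of this square are its *sides*. The set

$$(i,jk|L)_\star=\{(ij|L),\,(ik|L),\,(ij|kL),\,(ik|jL)\}$$

is a *belt* with the *base* $L$. Two distinct couples with a common side form a *knee*. Every knee lies in exactly one belt.

The above belt has four knees. Two of them, $\{(ik|L),(ij|kL)\}$ and $\{(ij|L),(ik|jL)\}$, will be called *ascending*. The local rule (sg) completes an ascending knee to its belt. The local rules (int) and (com) do the same with the knees $\{(ij|kL),(ik|jL)\}$ and $\{(ij|L),(ik|L)\}$, respectively.

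Let $u,v$ be distinct elements and let $K_0,\dots,K_\ell$ be a path of odd length in the cube $2^{\widehat n-uv}$. Write $k_r$ for the direction of its $r$-th edge and $L_r=K_{r-1}\cap K_r$. The *$(u,v)$-track* along the path is the sequence of belts

$$\mathcal B_r=\begin{cases}(u,vk_r|L_r)_\star\,,& r\text{ odd},\\ (v,uk_r|L_r)_\star\,,& r\text{ even},\end{cases}\qquad 1\leqslant r\leqslant\ell .$$

The belt $\mathcal B_r$ contains $(uv|K_{r-1})$ and $(uv|K_r)$, which are called its *signals*. Its other two couples are *auxiliary* and belong to no other belt of the track. Each ascending knee of $\mathcal B_r$ consists of a signal and an auxiliary couple. In this language, the example of [9] is a track along a Hamiltonian path.

**Lemma 1.** *Every knee formed by couples of a $(u,v)$-track lies in one of its belts. The sides of $(uv|K_0)$ and $(uv|K_\ell)$ that have the direction $v$ belong to no other couple of the track.*

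*Proof.* Project the cube onto $2^{\widehat n-uv}$. A side whose direction is neither $u$ nor $v$ goes to an edge $\{K_{r-1},K_r\}$, and then it belongs only to couples of $\mathcal B_r$. A side of direction $u$ goes to a vertex $K_r$. It can belong only to $(uv|K_r)$ and to the auxiliary couples of $\mathcal B_s$, where $s$ is the odd one of $r,r+1$. The same is true for the direction $v$ with $s$ even. For $r=0$ and $r=\ell$ the belt with this even index does not exist. ∎

## 3. A coloring of subsets

Suppose that the subsets of a set $A$ are colored by $p$ colors. Call $K\subseteq A$ *rich* if every color occurs among the sets $aK$, $a\in A-K$. A uniformly random coloring makes many sets rich only when $p$ is at most of the order $|A|/\log|A|$, and this would cost a factor $\log^2n$ in Theorem 1. To avoid the loss, the colors missed in one part of $A$ are supplied by a further, smaller part. This idea of patching is adapted from the construction of asymmetric covering codes by Cooper, Ellis and Kahng [4], which concerns one code instead of many disjoint ones.

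**Lemma 2.** *If $p\geqslant1$ and $|A|\geqslant128p$, then there is a coloring $\chi$ of $2^A$ by $p$ colors with at least $2^{|A|-2}$ rich sets of even cardinality.*

*Proof.* Put $p_t=\lfloor p/8^{t-1}\rfloor$ for $t\geqslant1$. For each $t$ with $p_t\geqslant1$ choose a set $B_t\subseteq A$ of cardinality $2^{t+3}(t+4)p_t$. These sets can be taken disjoint, with some element of $A$ left over, because

$$\sum_t|B_t|\leqslant64p\sum_{t\geqslant1}(t+4)4^{-t}<114p .$$

Independently for all subsets of $B_t$, give a subset one of the labels $1,\dots,p_t$, each with probability $x=2^{-t-2}/p_t$, and otherwise leave it blank. A set $K\subseteq B_t$ *sees* a label if some $aK$, $a\in B_t-K$, carries it. Call $K$ *good* if it is blank and sees all but at most $p_t/8$ labels.

When $K$ is also chosen uniformly at random, it misses a given label with probability $(1-x/2)^{|B_t|}\leqslant e^{-t-4}$. By the Markov inequality, $K$ fails to be good with probability at most $2^{-t-2}+8e^{-t-4}\leqslant2^{-t-1}$. Fix a labeling of the subsets of $B_t$ for which the fraction of sets that are not good is at most $2^{-t-1}$. Then at least half of the sets $K\subseteq A$ have all the traces $K\cap B_t$ good. Owing to the element left over, exactly half of these sets are even. It remains to find a coloring that makes them rich.

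For any $M\subseteq A$ let $R_1(M)$ be the list of all colors in a fixed order. The list $R_{t+1}(M)$ is obtained from $R_t(M)$ by deleting the entries whose positions are labels seen by $M\cap B_t$. Thus $R_t(M)$ depends only on the traces of $M$ on $B_1,\dots,B_{t-1}$. If $t$ is the first index for which $M\cap B_t$ is not blank, and $c$ is the label of this trace, let $\chi(M)$ be the $c$-th entry of $R_t(M)$. If there is no such index or no such entry, choose $\chi(M)$ arbitrarily.

Let $K$ have all traces good. By induction $R_t(K)$ has at most $p_t$ entries, so the last list is empty. Hence a given color is deleted at some stage $t$, its position in $R_t(K)$ being the label of $aK\cap B_t$ for some $a\in B_t-K$. The earlier traces of $aK$ coincide with those of $K$. They are therefore blank, and $R_t(aK)=R_t(K)$. Thus $\chi(aK)$ is the given color. ∎

## 4. A semigraphoid with many belts

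Let $p=\lfloor(n-6)/512\rfloor$. We assume $p\geqslant1$, since otherwise the lower bound of Theorem 1 is void. Split $\widehat n$ into six elements $u,v,u',v',y,z$ and four sets $A_1,\dots,A_4$ of cardinalities at least $128p$, and put $A=A_1A_2A_3A_4$. The sets $A_t$ and the singletons $u,v,u',v'$ are called *blocks*. Let $\chi_t$ be a coloring of $2^{A_t}$ from Lemma 2, the four sets of colors $C_1,\dots,C_4$ being disjoint.

*Stations.* There are $H\geqslant2^{n-14}$ sets $K\subseteq A$ whose four traces $K\cap A_t$ are all even and rich. Take a Hamiltonian path of the cube $2^{Ay}$ on which $K$ and $yK$ are consecutive for every $K\subseteq A$, for example the reflected Gray code. Number the $H$ sets as $K_1,\dots,K_H$ in the order of this path. The *stations* are the sets $S_h=K_h$ for $h$ even and $S_h=yK_h$ for $h$ odd. A station meets every block in an even number of elements, and two distinct stations differ in at least two elements.

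For a station $S$ define

$$\gamma_S(a)=\chi_t(aS\cap A_t),\qquad a\in A_t-S,$$

and $\gamma_S(a)=a$ for $a\in\{u,v,u',v'\}$. By richness, $\gamma_S$ attains every color.

*Belts at the stations.* The directed graph having all arcs from $C_t$ to $C_{t+1}$, with indices modulo four, has an Eulerian circuit with $4p^2$ arcs. Start and end the circuit in $C_1$. Prefix $u,v$ and append $v',u'$ to obtain a sequence

$$c_0=u,\ \ c_1=v,\ \ c_2,\ \dots,\ c_{q-2},\ \ c_{q-1}=v',\ \ c_q=u',\qquad q=4p^2+4 .$$

The unordered pairs $\{c_{r-1},c_r\}$ are all different. Each term belongs to a block in the obvious sense, and three consecutive terms belong to three different blocks. Call two blocks *adjacent* if two consecutive terms belong to them. This adjacency graph is a cycle of length four with two paths attached, so it has no triangle.

The *station belts* are the belts $(i,jk|S)_\star$ such that $S$ is a station and

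$$\big(\gamma_S(j),\gamma_S(i),\gamma_S(k)\big)=(c_{r-1},c_r,c_{r+1})\quad\text{for some }1\leqslant r<q .$$

The couples $(ij|S)$ and $(ik|S)$ are the *signals* of such a belt, and $(ij|kS)$, $(ik|jS)$ are *auxiliary*. All of them are referred to as *station couples*. Note that $(uv|S)$ and $(u'v'|S)$ are among the signals.

*Tracks between the stations.* For $1\leqslant h<H$ consider the path

$$S_h,\ zS_h,\ \dots,\ zS_{h+1},\ S_{h+1},$$

whose middle part is the segment of the Hamiltonian path from $S_h$ to $S_{h+1}$, with $z$ added to every vertex. Its length is odd because $|S_h|$ and $|S_{h+1}|$ have different parities. Along this path lay the $(u',v')$-track if $h$ is odd and the $(u,v)$-track if $h$ is even. Two consecutive paths share only an edge $\{S,zS\}$ and its ends, where $S$ is a station. Nonconsecutive paths are disjoint.

The station belts and the belts of the tracks will be called *listed*. Let $\mathcal K$ be their union.

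**Lemma 3.** *Every ascending knee in $\mathcal K$ lies in a listed belt. In particular, $\mathcal K$ is a semigraphoid.*

*Proof.* Suppose first that the knee $\{(ik|M),(ij|kM)\}$ consists of station couples. Call a block *odd* for a station couple if it meets the conditioning set in an odd number of elements. A signal has no odd block. An auxiliary couple has exactly one, and it contains neither element of the pair in front of the bar. So the block of $k$ is not odd for $(ik|M)$, and $(ij|kM)$ has one odd block more than $(ik|M)$. It follows that $(ik|M)$ is a signal, $M=S$ is a station, and $(ij|kS)$ is auxiliary.

Consequently $kS=k'S'$, where $S'$ is a station, $k'$ lies in the block of $k$, and one of $(i,jk'|S')_\star$, $(j,ik'|S')_\star$ is a station belt. In the second case the block of $j$ would be adjacent to the blocks of $i$ and $k$. These two are adjacent because $(ik|S)$ is a signal, so there would be a triangle. Hence $(i,jk'|S')_\star$ is a station belt. The stations $S$ and $S'$ agree outside the block of $k$, which gives $\gamma_S(i)=\gamma_{S'}(i)$ and $\gamma_S(j)=\gamma_{S'}(j)$. The equality $kS=k'S'$ gives $\gamma_S(k)=\gamma_{S'}(k')$. Therefore $(i,jk|S)_\star$ is a station belt, and it contains the knee.

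Suppose next that both couples come from tracks. If they come from one track, Lemma 1 applies. Two different $(u,v)$-tracks have disjoint paths and thus no common side, and likewise two $(u',v')$-tracks. A side common to a $(u,v)$-track and a $(u',v')$-track lies in the cube $2^{Ayz}$, so it is an edge of both paths. It is then of the form $\{S,zS\}$, and the two couples are $(uz|S)$ and $(u'z|S)$. This knee is not ascending.

In the remaining case one couple is a station couple that lies in no track, and the other is a couple of a track that is not a station couple. The ends of the common side do not contain $z$. Up to adding primes, the second couple is therefore $(uz|S)$ or $(uz|vS)$, from an end belt of a track, and the side is $\{S,uS\}$ or $\{vS,uvS\}$. The only station couples with sides of direction $u$ have the form $(uv|S')$ or $(uv|aS')$, where $S'$ is a station and $a\in A_1$. Hence the first couple is $(uv|S)$. But this couple lies in the track, a contradiction. ∎

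## 5. Long semigraphoid inference

The signals at a station $S$ fall into $q$ disjoint nonempty *layers*

$$\big\{(ij|S)\,;\ \{\gamma_S(i),\gamma_S(j)\}=\{c_{r-1},c_r\}\big\},\qquad1\leqslant r\leqslant q .$$

The first layer is $\{(uv|S)\}$ and the last one is $\{(u'v'|S)\}$. Regard each signal of a track, other than its two end signals, as a one-element layer.

Now arrange all the layers in one sequence $\mathcal E_0,\dots,\mathcal E_\ell$. Go through the layers of $S_1$ from $(uv|S_1)$ to $(u'v'|S_1)$, and then along the first track to $(u'v'|S_2)$. Continue through the layers of $S_2$ backwards to $(uv|S_2)$, then along the second track to $(uv|S_3)$, and so on. The layers are disjoint and

$$\ell\ \geqslant\ H(q-1)\ >\ p^2\,2^{n-12}.$$

Let $\mathcal A$ be the set of all auxiliary couples. None of them is a signal. Indeed, a signal either has a station as its conditioning set, or is $(uv|K)$ or $(u'v'|K)$ with $z\in K$. An auxiliary station couple has an odd block and does not involve $z$. An auxiliary couple of a track involves $z$, and its pair is neither $uv$ nor $u'v'$.

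The construction has the following three properties.

1. The two signals of a listed belt lie in consecutive layers.
2. Each ascending knee of a listed belt consists of one signal and one couple of $\mathcal A$.
3. Each couple of $\mathcal E_{r+1}$ shares a listed belt with some couple of $\mathcal E_r$.

The third property uses the fact that $\gamma_S$ attains every color. Start the local semigraphoid inference from $\mathcal L=\mathcal A\cup\mathcal E_0$. By Lemma 3 and the first two properties, one step can advance by at most one layer. By the last two properties, it does produce the whole next layer. Thus

$$\mathcal L^{(r)}=\mathcal A\cup\mathcal E_0\cup\dots\cup\mathcal E_r,\qquad0\leqslant r\leqslant\ell ,$$

and $\mathcal L^{(\ell)}=\mathcal K$. The length of the inference is $\ell$.

## 6. Global semigraphoid inference

The global rules gain nothing in a set of couples that is thin enough.

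**Lemma 4.** *Let $\mathcal K$ be closed under the rules in use and contain no $(I,J|K)_\star$ with $I,J$ nonempty and $|IJ|=4$. Then the local and global inference sequences of any $\mathcal L\subseteq\mathcal K$ coincide.*

*Proof.* The global sequence stays in $\mathcal K$. An instance of a rule can add a couple only if its sets $I,J,K$ are nonempty. Its conclusion $(I,JK|L)_\star$ lies in $\mathcal K$. If $|IJK|\geqslant4$, this conclusion contains a set of the excluded kind. So $I,J,K$ are singletons. ∎

We verify the assumption for the semigraphoid $\mathcal K$ of Section 4. By Lemma 3, every belt contained in $\mathcal K$ is listed, and thus its base is a subset of $Ayz$. Suppose that $(I,J|K)_\star\subseteq\mathcal K$, where $|IJ|=4$ and $1\leqslant|I|\leqslant|J|$. For each $j\in J$ the set $(I,J-j|jK)_\star$ is a belt in $\mathcal K$, whence $J\subseteq Ayz$.

Write $IJ=ijkl$ with $i\in I$ and $j,k\in J$. The belts $(i,jk|K)_\star$ and $(i,jk|lK)_\star$ are listed. They do not come from tracks, since $jk$ contains none of $u,v,u',v'$. Hence both $K$ and $lK$ are stations, although they differ in only one element. This is impossible.

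The global inference based on the set $\mathcal L$ of Section 5 therefore has the length $\ell$ as well. The other inequalities of Theorem 1 were noted in the introduction, so the theorem is proved.

## 7. Long inference in graphoids

To withstand (int) and (com), a construction has to control all knees, not only the ascending ones. We join linearly many tracks that have no common sides. The tool is the known theorem that the edges of the cube of dimension $2d$ decompose into $d$ Hamiltonian cycles, see [1].

Let $n\geqslant7$ and $d=\lfloor(n-3)/4\rfloor$. Split $\widehat n$ into an element $z$, a set $W$ of cardinality $2d$, and a set $P$. Then $|P|\geqslant2d+2$, so $P$ contains distinct elements $a,b$ and $u_t,v_t$, $1\leqslant t\leqslant d$. In the cube $2^W$ fix $d$ edge-disjoint Hamiltonian cycles and a path

$$Z_0,\ X_1,\ Y_1,\ Z_1,\ \dots,\ X_d,\ Y_d,\ Z_d ,$$

which exists because $3d+1\leqslant4^d$. Let $\Lambda_t$ be the path

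$$zZ_{t-1},\ zX_t,\ X_t,\ \dots,\ Y_t,\ zY_t,\ zZ_t$$

in $2^{Wz}$ that goes from $X_t$ to $Y_t$ along the longer arc of the $t$-th cycle. The paths $\Lambda_t$ are edge-disjoint, and the vertices $zX_t,zY_t$ lie on no $\Lambda_s$ with $s\neq t$.

Put $D_t=\emptyset$ for $t$ even, $D_t=ab$ for $t$ odd, and $M_t=zZ_tD_t$. In the cube $2^{P-u_tv_t}$ take a path $\Gamma_t$ from $D_{t-1}$ to $D_t$ with $2^{|P|-2}-1$ vertices. It arises by deleting a vertex from a Hamiltonian cycle and applying a symmetry of the cube.

The paths $\Lambda_t$ and $\Gamma_t$ combine into a path $\Pi_t$ in $2^{\widehat n-u_tv_t}$ as follows. It starts at $M_{t-1}$ and steps to $zX_tD_{t-1}$. For each vertex of $\Gamma_t$ in turn, it runs through the part of $\Lambda_t$ between $zX_t$ and $zY_t$, alternately forwards and backwards. Between two runs it makes one step of $\Gamma_t$. The number of runs is odd, so it arrives at $zY_tD_t$, and from there it steps to $M_t$. The length of $\Pi_t$ is odd because its ends differ in five elements. This length is at least

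$$(2^{|P|-2}-1)(2^{2d-1}+2)\ \geqslant\ 2^{|P|+2d-3}=2^{n-4}.$$

Lay the $(u_t,v_t)$-track along $\Pi_t$. For $1\leqslant t<d$, abbreviate $u_t,v_t,u_{t+1},v_{t+1},M_t$ to $u,v,u',v',M$, and connect the $t$-th track to the next one by the *junction* formed by the two belts

$$(v,uv'|M)_\star\quad\text{and}\quad(v',vu'|M)_\star .$$

Its signals are $(uv|M)$, $(vv'|M)$ and $(u'v'|M)$. Its auxiliary couples are $(uv|v'M)$, $(vv'|uM)$, $(vv'|u'M)$ and $(u'v'|vM)$. Let $\mathcal N$ be the union of all belts of the tracks and junctions.

**Lemma 5.** *Different tracks have no common side, and every knee in $\mathcal N$ lies in a belt of a track or of a junction.*

*Proof.* Project the cube onto $2^{Wz}$. Consider a side in the $t$-th track. If its direction is in $Wz$, it goes to an edge of $\Lambda_t$. If its direction is $u_t$ or $v_t$, it goes to a vertex of $\Lambda_t$. Otherwise it goes to $zX_t$ or $zY_t$. The properties of the paths $\Lambda_t$ now show that no side belongs to two tracks. The knees within one track are covered by Lemma 1.

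All sides in the $t$-th junction go to the vertex $zZ_t$, so different junctions have no common side. Within a junction, the couples $(uv|M)$ and $(uv|v'M)$ are disjoint squares, and no other couple has a side of direction $u$. The couples with sides of direction $v$ are those of the first belt and $(vv'|u'M)$. The latter is disjoint from all squares of the first belt, since its vertices contain $u'$. The directions $u'$ and $v'$ are symmetric. Hence each knee within a junction lies in one of its two belts.

Finally, the only sides in the tracks that go to the vertex $zZ_t$ are those of $(uv|M)$ in the $t$-th track and of $(u'v'|M)$ in the next one. A side of $(uv|M)$ of direction $u$ lies in no other couple of the junction, as just seen. A side of direction $v$ lies in no other couple of the track, by Lemma 1. The same holds with primes. So there are no further knees. ∎

Taken in their natural order, the belts of the tracks and junctions form a sequence $\mathcal B_1,\dots,\mathcal B_\ell$ with $\ell\geqslant d\,2^{n-4}$. Their signals are distinct couples $e_0,\dots,e_\ell$. The belt $\mathcal B_r$ consists of $e_{r-1}$, $e_r$ and two auxiliary couples lying in no other belt of the sequence. Let $f_r$ be the auxiliary couple of $\mathcal B_r$ that forms an ascending knee with $e_{r-1}$, and put $\mathcal L=\{e_0,f_1,\dots,f_\ell\}$. By Lemma 5, the local inference with (sg), whether or not (int) and (com) are allowed, gives

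$$\mathcal L^{(r)}=\mathcal L\cup\mathcal B_1\cup\dots\cup\mathcal B_r,\qquad0\leqslant r\leqslant\ell .$$

Indeed, each belt $\mathcal B_s$ with $s>r+1$ meets this set only in $f_s$. The length of the inference is thus $\ell$.

If $I,J$ are nonempty and $|IJ|=4$, then every couple of $(I,J|K)_\star$ lies in two belts contained in $(I,J|K)_\star$. On the other hand, every belt in $\mathcal N$ is some $\mathcal B_r$, and its couple $f_r$ lies in no other belt in $\mathcal N$. Hence Lemma 4 applies to $\mathcal N$, and the global inference has the length $\ell$ too. This proves the lower bounds in Theorem 2.

## 8. An upper bound for graphoids

By duality we may assume that the rules in use include (sg) and (com). Fix an element $i$ and let $Q=2^{\widehat n-i}$. In this section a *graph* is a set of edges of the cube $Q$, regarded as a graph on the whole vertex set $Q$. A set of couples $\mathcal L$ determines the graph

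$$G_i(\mathcal L)=\big\{\{K,jK\}\,;\ (ij|K)\in\mathcal L\big\}.$$

Say that a vertex $K$ *knows* $j$ in a graph $G$ if $j\in K$ or $\{K,jK\}\in G$. It knows a set if it knows all its elements. One *round* turns $G$ into the graph $G^+$ in which every vertex knows, in addition, whatever its neighbors knew in $G$. This operation is monotone, and

$$G_i(\mathcal L^{(r)})^+\subseteq G_i(\mathcal L^{(r+1)}).\tag{1}$$

In fact, $K$ learns from a neighbor $kK$ by the rule (sg), and from a neighbor $K-k$ by the rule (com).

A graph $F$ is *stable* if $F^+=F$. Then all vertices of a connected component $C$ know exactly the same set $T_C$. Consequently, $C$ contains the whole interval $[K,T_C]$ together with each of its members $K$. The set $T_C$ is the largest member of $C$, and all edges of the cube inside $C$ belong to $F$. Since $|T_C-K|\leqslant\log_2|C|$, the diameter of $C$ is at most $2\log_2|C|$.

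We follow the inference by merging components of stable graphs, much as subcubes are merged in bootstrap percolation [2]. There are fewer than $|Q|$ mergers, but one merger may take many rounds. The next lemma charges these rounds to components that at least double.

**Lemma 6.** *Let $F$ be stable, let $e\notin F$ be an edge of the cube, and let $F'$ be the smallest stable graph containing $F\cup\{e\}$. Let $B$ be the component of $F'$ containing $e$, and let $C_0,\dots,C_m$ be the components of $F$ inside $B$, with $T_B\in C_0$. Then $m\geqslant1$ and $|C_s|\leqslant|B|/2$ for $s\geqslant1$. The graph $F'$ is reached from $F\cup\{e\}$ within $23\sigma$ rounds, where $\sigma=\sum_{s=1}^m\sqrt{|C_s|}$.*

*Proof.* By minimality $F'$ agrees with $F$ outside $B$. It therefore suffices to count the rounds until all vertices of $B$ know $T_B$. Note that $T_{C_0}=T_B$. The lower end of $e$ is not in $C_0$, for otherwise both ends would be, and $e$ would belong to $F$. Thus $m\geqslant1$. For $s\geqslant1$ there is $j\in T_B-T_{C_s}$. The sets $jK$, $K\in C_s$, lie in $B-C_s$, which gives $|C_s|\leqslant|B|/2$.

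Put $X=B-C_0$ and $\delta=\lfloor\log_2|X|\rfloor$. If $K\subseteq M$ are both in $X$, then $[K,M]\subseteq X$, and hence $|M-K|\leqslant\delta$. We also use the following consequence of the definition of a round. If $K$ knows $T\supseteq K$, then $h$ rounds later the first $h+1$ edges of any increasing path from $K$ to $T$ are present.

We maintain a nonempty union $Y$ of some of $C_1,\dots,C_m$ and a set $T\in B$ such that every $K\in Y$ is a subset of $T$ and knows $T$. Initially, $Y$ is the component of $F$ containing the lower end of $e$, and $T$ is its largest member. As long as possible, perform the first applicable of the following moves.

(a) *The set $T$ lies in $C_0$ and differs from $T_B$.* An increasing path from $K\in Y$ to $T$ enters $C_0$ after at most $\delta+1$ edges. These edges are present after $\delta$ rounds, and after $\delta+1$ more rounds $K$ knows $T_B$. Replace $T$ by $T_B$.

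(b) *A present edge joins $Y$ to a component $C_s$, $s\geqslant0$, with $T_{C_s}\not\subseteq T$.* Then $T\neq T_B$, and so $T\in X$ because (a) does not apply. After $\delta$ rounds every vertex of $Y$ is within distance $\delta$ of $T$, and hence within distance $2\delta+1$ of $C_s$. After $2\delta+1$ more rounds it knows $T_{C_s}$. Replace $T$ by $T\cup T_{C_s}$.

(c) *A present edge joins $Y$ to a component $C_s\not\subseteq Y$, $s\geqslant1$.* Here $T_{C_s}\subseteq T$. Within $2\log_2|C_s|+1$ rounds all vertices of $C_s$ know $T$. Add $C_s$ to $Y$.

Move (a) occurs at most once. The sets $T$ at which (b) occurs form a strictly increasing chain in $X$, so there are at most $\delta+1$ of them. These two kinds of moves take at most

$$(2\delta+1)+(\delta+1)(3\delta+1)\ \leqslant\ 3(\delta+1)^2\ \leqslant\ 20\cdot2^{\delta/2}\ \leqslant\ 20\sigma$$

rounds. The moves (c) take at most $3\sigma$ rounds, because $2\log_2x+1\leqslant3\sqrt x$ for $x\geqslant1$.

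Suppose that no move applies. If $T\neq T_B$, no present edge leaves $Y$, and we put $Z=Y$. If $T=T_B$, the present edges leaving $Y$ end in $C_0$, and we put $Z=Y\cup C_0$. In both cases $Z$ is a union of components of $F$ and contains both ends of $e$. Each $K\in Z$ is a subset of $T$ and satisfies $[K,T]\subseteq Z$. Adding to $F$ all edges of the cube inside $Z$ therefore gives a stable graph containing $e$. By minimality $B\subseteq Z$. So $T=T_B$ and $Y=X$, and all vertices of $B$ know $T_B$. ∎

**Lemma 7.** *If graphs $G_0,G_1,\dots$ satisfy $G_r^+\subseteq G_{r+1}$ for all $r\geqslant 0$, then $G_r\neq G_{r-1}$ for at most $82|Q|$ indices $r\geqslant1$.*

*Proof.* We construct stable graphs $F_h$ and indices $r_h$ with $F_h\subseteq G_{r_h}$, beginning with $F_0=\emptyset$ and $r_0=0$. If $G_r=F_h$ for all $r\geqslant r_h$, stop. Otherwise let $a_h\geqslant r_h$ be the first index with $G_{a_h}\neq F_h$, and choose $e\in G_{a_h}-F_h$. Apply Lemma 6 to $F_h$ and $e$, and denote the resulting $F'$ and $\sigma$ by $F_{h+1}$ and $\sigma_h$. By monotonicity one can take $r_{h+1}=a_h+\lfloor23\sigma_h\rfloor$. The construction terminates because the graphs $F_h$ strictly increase.

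An index $r$ with $r_h<r\leqslant r_{h+1}$ and $G_r\neq G_{r-1}$ satisfies $r\geqslant a_h$. There are thus at most $23\sigma_h+1\leqslant24\sigma_h$ such indices.

To estimate $\sum_h\sigma_h$, use the familiar accounting for union by size. In each application of Lemma 6, charge $|C_s|^{-1/2}$ to every vertex of $C_s$, $s\geqslant1$. Whenever a vertex is charged, its component at least doubles. Its total charge is therefore at most $\sum_{k\geqslant0}2^{-k/2}=2+\sqrt2$. It remains to note that $24(2+\sqrt2)<82$. ∎

By (1) and Lemma 7, each of the $n$ sequences $G_i(\mathcal L^{(r)})$ changes at most $82\cdot2^{n-1}$ times. A step of inference that adds a couple $(ij|K)$ changes both the $i$-th and the $j$-th sequence. The length of the local inference is therefore at most $41\,n\,2^{n-1}\leqslant21\,n\,2^n$, which completes the proof of Theorem 2.

## References

[1] B. Alspach, J.-C. Bermond and D. Sotteau (1990) Decomposition into cycles I: Hamilton decompositions. In: *Cycles and Rays*, Kluwer, Dordrecht, 9–18.

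[2] J. Balogh and B. Bollobás (2006) Bootstrap percolation on the hypercube. *Probab. Theory Related Fields* **134** 624–648.

[3] T. Boege and T. Kahle (2020) Construction methods for gaussoids. *Kybernetika* **56** 1045–1062.

[4] J. N. Cooper, R. B. Ellis and A. B. Kahng (2002) Asymmetric binary covering codes. *J. Combin. Theory Ser. A* **100** 232–249.

[5] I. Hartarsky (2017) Maximal bootstrap percolation time on the hypercube via generalised snake-in-the-box. arXiv:1707.09214.

[6] R. Hemmecke, J. Morton, A. Shiu, B. Sturmfels and O. Wienand (2008) Three counter-examples on semi-graphoids. *Combin. Probab. Comput.* **17** 239–257.

[7] F. Matúš (1992) On equivalence of Markov properties over undirected graphs. *J. Applied Probab.* **29** 745–749.

[8] F. Matúš (1997) Conditional independence structures examined via minors. *Annals of Mathematics and Artificial Intelligence* **21** 99–128.

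[9] F. Matúš (2002) Lengths of semigraphoid inferences. *Annals of Mathematics and Artificial Intelligence* **35** 287–294.
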